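\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor_{\omega}}
\newcommand{\half}{\tfrac12}

\begin{document}
\title{The Price of Truthful Selection under Dependent Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a prize goes to the best of $n$ predictive models, contestants can gain by submitting models they do not believe. Known competition mechanisms that remove this incentive and reliably select a good contestant assume independent events. For dependent events, reliable selection was known only with approximate truthfulness and only under limited dependence. In this paper, we allow arbitrary dependence and let contestants submit joint distributions. We construct a strictly truthful mechanism that, on every outcome, selects with probability $1-\delta$ a model whose log-likelihood is within $2\ln n+12/\delta$ of the best. This loss does not grow with the number of events. We also prove that every truthful mechanism loses $\Omega(\log n+1/\delta)$, which determines the price of truthfulness up to a universal constant. In particular, its dependence on the confidence parameter cannot be logarithmic. The mechanism auctions each outcome separately and collects payments out of a small subsidy of winning probability. The same method gives exact truthfulness for the quadratic score when each event depends on fewer than $b$ others, using a number of events linear in $b$ and logarithmic in $n$.
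\end{abstract}

\section{Introduction}
Predictive models are routinely chosen by competition. A sponsor collects submissions, evaluates them on data that the contestants have not seen, and rewards the highest scorer. Even when the score is proper, this procedure does not reward honesty. A contestant wants to finish first, and a distorted model with a more variable score may finish first more often than the model she believes \cite{LW,FHMT}.

Randomized selection can repair these incentives \cite{WFVPK,FGTW}, but the accurate mechanisms in this line of work rely on independence across events. Much evaluation data is far from independent. The words of a document, the games of a tournament, and the districts in an election all carry information about one another. A contestant who understands these links knows which outcomes of one event leave her in contention on the others, and she has a reason to slant her forecast toward those outcomes. Earlier work therefore leaves open the question, \emph{``Can a competition be both exactly truthful and accurate when events are dependent, and at what price?''}

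We answer this question for competitions in which each contestant submits a joint distribution, as she does when she submits a generative model. The usual criterion in that setting is the log-likelihood of the realized data. We call the winner's shortfall from the highest log-likelihood her \emph{regret}. A sponsor who did not care about incentives could make the regret zero. We show that the smallest regret that a truthful mechanism can guarantee with probability $1-\delta$ is
\[
\Theta\big(\log n+1/\delta\big).
\]
The upper bound holds on every outcome of every finite outcome space, with no assumption on beliefs or on how the data are generated. The lower bound holds as soon as there are $2+1/\delta$ binary events.

Next, we turn to the number of events needed to find a good forecaster. Fix the confidence level. If some contestant knows the true distribution, then $O(\log n/\epsilon)$ arbitrarily dependent events suffice for the winner's conditional forecasts to have mean squared error $\epsilon$. If none does, $O(\log n/\epsilon^2)$ events suffice for excess log loss $\epsilon$, provided that forecasts are bounded away from $0$ and $1$. We also treat the quadratic accuracy of marginal forecasts, which is the criterion used in earlier work. When each event depends on fewer than $b$ others, we obtain exact truthfulness with $O(b\log(n/\epsilon)/\epsilon^2)$ events.

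\subsection{Related Work}
Witkowski et al.\ \cite{WFVPK} introduced truthful forecasting competitions. Their first mechanism tolerates arbitrary dependence but selects each forecaster with probability at most $2/n$. Their second becomes accurate as the number of events grows but requires independence. Both use bounded scores. They also show that no smooth, anonymous, strictly incentive-compatible mechanism orders winning probabilities exactly by expected log score. Frongillo et al.\ \cite{FGTW} show that the second mechanism needs $\Theta(n\log n)$ events, and that multiplicative weights is approximately truthful and needs $O(\log n/\epsilon^2)$ independent events. Komiyama et al.\ \cite{KMM} obtain exact truthfulness online, again for beliefs that are independent across rounds. The closest work on our question is that of Frongillo, Lladser, Thilagar \& Waggoner \cite{FLTW}, who obtain approximate truthfulness with $O(b^2\log n/\epsilon^2)$ events when dependence is concentrated in blocks of size $b$. All of these mechanisms elicit forecasts of single events. Proposition~\ref{prop:necessary} shows why we ask for more.

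A competition can also be viewed as a division of goods without money, with one good for each outcome. This view goes back to Eisenberg \& Gale \cite{EG} and was developed for wagering by Freeman, Pennock \& Wortman Vaughan \cite{FPV}. We use the Partial Allocation mechanism of Cole, Gkatzelis \& Goel \cite{CGG} as a component. On its own it gives regret $\ln n$, but guarantees a winner only with probability $1/e$.

We borrow three further devices. Artificial currencies appear in Guo \& Conitzer \cite{GC}. Rounding to a randomly shifted grid, so that estimates made on behalf of different agents agree, is the consensus technique of Goldberg \& Hartline \cite{GH}. Giving a surplus to a randomly excluded agent is due to Faltings \cite{Fal}. Our contribution to the upper bound is to use a Partial Allocation bundle as a currency, and to combine it with a second currency so that no budget ever binds.

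\section{Model Formalization}
There are $n\ge2$ forecasters and a finite outcome space $Y$. A competition on $m$ binary events has $Y=\{0,1\}^m$. For functions on $Y$ we write $\ip{p}{f}=\sum_y p(y)f(y)$.

\begin{definition}[Competition with Joint Reports]
Forecaster $i$ holds a belief $p_i$, which is an arbitrary distribution on $Y$. The competition proceeds as follows:
\begin{enumerate}
\item Each forecaster reports a distribution on $Y$, giving a profile $\mathbf r$.
\item An outcome $y$ is revealed, and forecaster $i$ wins with probability $M_i(\mathbf r;y)$.
\end{enumerate}
The mechanism $M$ is measurable and satisfies $M_i\ge0$ and $\sum_iM_i\le1$. It is \emph{truthful} if for all $i$, $p_i$ and $\mathbf r$,
\[
\ip{p_i}{M_i(p_i,\mathbf r_{-i};\cdot)}\ \ge\ \ip{p_i}{M_i(r_i,\mathbf r_{-i};\cdot)},
\]
and \emph{strictly truthful} if the inequality is strict whenever $r_i\ne p_i$.
\end{definition}

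This is the dominant-strategy notion of \cite{FGTW} without the restriction to product beliefs.

\begin{definition}[Accuracy]
Given a profile $\mathbf p$, forecaster $i$ is \emph{$R$-good} at $y$ if $p_i(y)\ge e^{-R}\max_jp_j(y)$. For $R\ge0$ and $\delta\in(0,1)$, a mechanism is \emph{$(R,\delta)$-accurate} if, for every profile and every $y$ with $\max_jp_j(y)>0$, it selects an $R$-good forecaster with probability at least $1-\delta$.
\end{definition}

\subsubsection*{Remark on withholding the prize}
A mechanism may name no winner, and this counts as a failure. If a winner must always be named and $n\ge3$, exclude one forecaster uniformly at random, run the mechanism on the rest, and give the excluded forecaster the prize whenever it is withheld. Her report is ignored when she is excluded, so (strict) truthfulness is preserved. A fixed best forecaster is excluded with probability $1/n$, so the failure probability grows by at most $1/n$. Our lower bounds hold under either convention.

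\subsubsection*{Remark on reports and incentives}
One might wish to elicit only marginal probabilities. One might also wish for the stronger incentive notion of \cite{WFVPK}, which requires honesty to remain optimal when a forecaster believes that her opponents' reports are correlated with the outcome. Neither is possible here.

\begin{proposition}[Necessity of the Modeling Choices]\label{prop:necessary}
Let $M$ be truthful and $(R,\delta)$-accurate with $\delta<1/3$, and let $|Y|\ge2$.
\begin{enumerate}
\item[(a)] If $Y=\{0,1\}^m$ with $m$ a multiple of $8$, and $M$ depends on the reports only through their marginals, then $R\ge m/32$.
\item[(b)] $M$ does not satisfy the stronger incentive notion.
\end{enumerate}
\end{proposition}

All omitted proofs are given in the appendix.

\section{Regret Analysis}\label{sec:regret}
We first obtain a guarantee that holds with constant probability. We then use that mechanism to finance one that succeeds with probability $1-\delta$, and finally show that the result is optimal. Throughout, $\mathbf p$ denotes the reported profile.

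\subsection{Selection with Constant Probability}
An allocation consists of functions $x_j:Y\to[0,1]$ with $\sum_jx_j(y)\le1$ for all $y$. Let $x$ maximize $\prod_j\ip{p_j}{x_j}$, taking the maximizer of least Euclidean norm, and put $u_j=\ip{p_j}{x_j}$. Let $u_j^{-i}$ be the corresponding utilities when forecaster $i$ is removed. Define the market prices
\[
\pi(y)=\max_j\frac{p_j(y)}{u_j},\qquad \pi^{-i}(y)=\max_{j\ne i}\frac{p_j(y)}{u_j^{-i}} .
\]
The price $\pi^{-i}$ does not depend on $i$'s report. The Partial Allocation bundle of forecaster $i$ \cite{CGG}, and its value to her, are
\[
z_i=x_i\prod_{j\ne i}\frac{u_j}{u_j^{-i}},\qquad V_i=\ip{p_i}{z_i}.
\]
The next lemma collects known facts. Part (a) is from \cite{EG}, the first inequality in (b) is population monotonicity \cite{SS}, and (c) and (d) are from \cite{CGG}. We include a proof for completeness.

\begin{lemma}[Market Properties]\label{lem:market}\leavevmode
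\begin{enumerate}
\item[(a)] Every $y$ with $\pi(y)>0$ is fully allocated among the forecasters who attain the maximum in $\pi(y)$. Moreover, $\sum_y\pi(y)=n$, $\sum_y\pi^{-i}(y)=n-1$, and $1/n\le u_j\le1$.
\item[(b)] $u_j\le u_j^{-i}\le2u_j$ for all $j\ne i$.
\item[(c)] $x_i/e\le z_i\le x_i$, and hence $u_i/e\le V_i\le u_i$.
\item[(d)] If $z_i'$ is the bundle that $i$ gets by changing her report, then $\ip{p_i}{z_i'}\le V_i$.
\end{enumerate}
\end{lemma}

If $x_i(y)>0$, then $p_i(y)=u_i\pi(y)\ge\max_jp_j(y)/n$. This gives a first guarantee.

\begin{corollary}
The mechanism $M_i=z_i$ is truthful and $(\ln n,\,1-1/e)$-accurate.
\end{corollary}

\subsection{Selection with High Probability}
Partial Allocation discards a constant fraction of the prize in order to charge forecasters for what they take from one another. To discard less, we make the competition for each outcome less intense. We set a cutoff well below the market price, and give the outcome to the first forecaster, in index order, who clears it.

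Fix $W\ge9$ and put $\kappa=1/(Wn^2)$. For $\omega$ uniform on $[0,1)$, consider the grid $\{e^{(k+\omega)W}:k\in\mathbb Z\}$. Let $\fl{a}$ be the largest grid point that is at most $a$, with $\fl{0}=0$. We say that $j$ \emph{clears level $L$} at $y$ if $p_j(y)>\kappa L$.

Forecasters pay in two currencies. A unit of \emph{cash} adds $1$ to a forecaster's winning probability on every outcome. A \emph{share} adds $z_i(y)$ to forecaster $i$'s winning probability on outcome $y$, so it is worth $V_i$ to her. We also use the strictly proper score $Q(p,y)=1-\half\|p-\mathbf 1_y\|^2\in[0,1]$, where $\mathbf 1_y$ is the point mass at $y$.

\begin{definition}[Subsidized Selection]\label{def:mech}
For each $\omega$, $i$ and $y$, make one of two offers.
\begin{enumerate}
\item If no $j<i$ clears $\fl{\pi^{-i}(y)}$, then $y$ is \emph{open} to $i$. It costs $\kappa\fl{\pi^{-i}(y)}$ in cash, and $i$ buys it if $p_i(y)$ exceeds this price.
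\item Otherwise $y$ is \emph{blocked}. Let $g$ be the smallest grid point that no $j<i$ clears. The outcome costs $6g$ shares, and $i$ buys it if $p_i(y)\ge6gV_i$.
\end{enumerate}
Let $X_i(y)$ be the probability over $\omega$ that $i$ buys $y$. Let $A_i$ and $B_i$ be her expected payments in cash and in shares, summed over all outcomes. The mechanism is
\[
M_i(\mathbf p;y)=\frac{X_i(y)+(\kappa n-A_i)+(3/W-B_i)\,z_i(y)+\kappa n\,Q(p_i,y)}{1+7/W}.
\]
\end{definition}

Each forecaster thus receives a subsidy of $\kappa n$ in cash and $3/W$ shares, and faces offers that do not depend on her own report. Two things could go wrong. The purchases of different forecasters could conflict, and the subsidies could run out. The following lemmas address these in turn.

\begin{lemma}[Agreement among Buyers]\label{lem:agree}
For every $y$, $\sum_iX_i(y)\le1+2/W$. If $\max_jp_j(y)>0$, then with probability at least $1-2/W$ the outcome is bought by a forecaster $i$ with $p_i(y)\ge\kappa e^{-W}\max_jp_j(y)$.
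\end{lemma}

\begin{lemma}[Subsidies Cover Payments]\label{lem:budget}
For every profile and every $i$, $A_i\le\kappa n$ and $B_i\le3/W$.
\end{lemma}

The two currencies serve different purposes. Many forecasters may lie near a cutoff, so all offers must agree exactly on who clears it. Cash achieves this because everyone values it equally, and open outcomes are cheap enough to be bought with a tiny cash subsidy. Blocked outcomes are too expensive to be financed this way for all $n$ forecasters. Shares can be handed out more generously, since the bundles $z_i$ fit together within a single prize. The value of a share is personal, but removing any other forecaster changes it by only a constant factor. The random grid hides that discrepancy except with probability $O(1/W)$.

\begin{theorem}[Truthful Selection under Arbitrary Dependence]\label{thm:upper}
For every finite $Y$, every $n\ge2$ and every $\delta\in(0,1)$, Subsidized Selection with $W=9/\delta$ is strictly truthful and $(2\ln n+12/\delta,\ \delta)$-accurate.
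\end{theorem}

\subsection{Limits of Truthful Selection}
The term $1/\delta$ may look like an artifact of rounding to a grid. In fact, both terms in Theorem~\ref{thm:upper} are unavoidable.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $M$ be truthful and $(R,\delta)$-accurate. If $|Y|\ge2$, then $R\ge\ln((1-\delta)n)$. If $|Y|\ge2^{1/(25\delta)}+3$, then also $R\ge\frac{1}{62\delta}-3$.
\end{theorem}

The first bound holds because a member of a crowd of $n$ identical forecasters must not profit from staking everything on a rare outcome. For the second, we let two forecasters contest a set of outcomes. When the second forecaster gives the set very little probability, accuracy awards nearly all of it to the first. Taken together, their incentive constraints show that we can merge two such sets, and raise the second forecaster's probability by a constant factor on average, at a cost of only $O(\delta)$ to the first forecaster's portion. After $O(R)$ merges the two are in symmetric positions, and her portion is at most one half.

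\begin{corollary}[The Price of Truthfulness]
Let $\delta\le1/4$ and $Y=\{0,1\}^m$ with $m\ge2+1/\delta$. The infimum of those $R$ for which a truthful $(R,\delta)$-accurate mechanism exists is $\Theta(\log n+1/\delta)$. If $\delta\ge2/n$, the same holds for mechanisms that always name a winner.
\end{corollary}

The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, apply the remark on withholding the prize to Theorem~\ref{thm:upper} with $\delta/2$.

\section{Event Complexity}\label{sec:events}
We now let $Y=\{0,1\}^m$ and draw the outcome from an unknown distribution $\theta$. Forecasters report truthfully, and we ask how large $m$ must be for the winner to be nearly as accurate as the best of them.

\subsection{Arbitrary Dependence}
Let $\theta_t$ and $p_{it}$ be the probabilities that $\theta$ and $p_i$ assign to $y_t=1$ given $y_1,\dots,y_{t-1}$, defined arbitrarily after histories of probability zero. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions.

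\begin{corollary}\label{cor:events}
Run the mechanism of Theorem~\ref{thm:upper} and put $R=2\ln n+12/\delta$. In each case below, with probability at least $1-2\delta$ there is a winner $i$ and she satisfies the stated bound.
\begin{enumerate}
\item[(a)] If $\theta=p_j$ for some $j$, then $\sum_t(p_{it}-\theta_t)^2\le R+2\ln(n/\delta)$.
\item[(b)] If $\theta$ is arbitrary and all $p_{jt}$ lie in $[\eta,1-\eta]$, then
\[
\sum_t\mathrm{kl}(\theta_t,p_{it})\le\min_j\sum_t\mathrm{kl}(\theta_t,p_{jt})+R+\ln(1/\eta)\sqrt{2m\ln(2n/\delta)} .
\]
\end{enumerate}
\end{corollary}

For fixed $\delta$ and $\eta$, dividing by $m$ gives error $\epsilon$ after $O(\log n/\epsilon)$ events in the first case and $O(\log n/\epsilon^2)$ events in the second.

\subsection{Quadratic Accuracy under Block Dependence}
Earlier work measures accuracy by $1-\|\mu_i-\mu_\theta\|^2/m$, where $\mu_i,\mu_\theta\in[0,1]^m$ are the means of $p_i$ and $\theta$. For this criterion some limit on dependence is needed even without incentives, since all the events could be copies of one event \cite{WFVPK}.

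\begin{definition}[Concentrated Distribution]
For $b\ge1$, a distribution on $\{0,1\}^m$ with mean $\mu$ is \emph{$b$-concentrated} if $\E\, e^{\ip{\lambda}{y-\mu}}\le e^{b\|\lambda\|^2/4}$ for all $\lambda\in\mathbb R^m$.
\end{definition}

Suppose that each event $t$ has a block $I_t\ni t$ of size at most $b$, that each event lies in at most $b$ of these blocks, and that $y_t$ is independent of $(y_s)_{s\notin I_t}$. This is block correlation as in \cite{FLTW}, with no residual dependence outside the blocks. Such a distribution is $b$-concentrated by Janson's coloring argument \cite{Jan}: greedy coloring splits the events into fewer than $2b$ classes of mutually independent events, and H\"older's inequality and Hoeffding's lemma give the bound. Different forecasters may believe in different blocks.

\begin{theorem}[Truthful Selection for the Quadratic Score]\label{thm:quad}
There is a universal constant $C$ such that the following holds for all $\epsilon,\delta\in(0,1)$ and
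\[
m\ge \frac{C\,b}{(\epsilon\delta)^2}\ln\frac{n}{\epsilon\delta}.
\]
On the domain of $b$-concentrated beliefs and reports, there is a strictly truthful mechanism that, for every $b$-concentrated $\theta$, selects with probability at least $1-\delta$ a forecaster whose accuracy is within $\epsilon$ of the best.
\end{theorem}

The mechanism again separates open outcomes from blocked ones, and it manipulates optimally on each forecaster's behalf within each class. A small subsidy paid through the quadratic score keeps these manipulations close to her true marginals. The factor $b$ cannot be removed, as one sees by repeating each event $b$ times in the $\Omega(\log n/\epsilon^2)$ lower bound of \cite{FGTW}.

\section{Discussion}
Dependence among events does not prevent exact truthfulness. Once contestants submit whole models, a sponsor can make honesty a dominant strategy while giving up an amount of log-likelihood that is unrelated to the size of the test set. What is costly is confidence, since the loss must grow linearly in $1/\delta$.

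Several questions remain. For fixed $\delta$, our bounds place the coefficient of $\ln n$ between $1$ and $2$. We do not determine what is achievable when a winner must always be named and $\delta<2/n$, and we do not claim that the dependence on $\delta$ in Theorem~\ref{thm:quad} is optimal. Finally, our results concern information and incentives. The mechanisms sum over the entire outcome space, and we do not know how to run them efficiently on succinctly described models.

\begin{thebibliography}{99}
\bibitem{LW} K.~C. Lichtendahl and R.~L. Winkler. Probability elicitation, scoring rules, and competition among forecasters. \emph{Management Science}, 2007.
\bibitem{FHMT} R. Frongillo, M. Hsu, M. Monroe, and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.
\bibitem{WFVPK} J. Witkowski, R. Freeman, J. Wortman Vaughan, D.~M. Pennock, and A. Krause. Incentive-compatible forecasting competitions. \emph{Management Science}, 2023.
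\bibitem{FGTW} R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner. Efficient competitions and online learning with strategic forecasters. In \emph{EC}, 2021.
\bibitem{KMM} J. Komiyama, N.~A. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
\bibitem{FLTW} R. Frongillo, M. Lladser, A. Thilagar, and B. Waggoner. Forecasting competitions with correlated events. arXiv preprint, 2023.
\bibitem{EG} E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Annals of Mathematical Statistics}, 1959.
\bibitem{FPV} R. Freeman, D.~M. Pennock, and J. Wortman Vaughan. An equivalence between wagering and fair-division mechanisms. In \emph{AAAI}, 2019.
\bibitem{CGG} R. Cole, V. Gkatzelis, and G. Goel. Mechanism design for fair division: Allocating divisible items without payments. In \emph{EC}, 2013.
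\bibitem{GC} M. Guo and V. Conitzer. Strategy-proof allocation of multiple items between two agents without payments or priors. In \emph{AAMAS}, 2010.
\bibitem{GH} A.~V. Goldberg and J.~D. Hartline. Competitiveness via consensus. In \emph{SODA}, 2003.
\bibitem{Fal} B. Faltings. A budget-balanced, incentive-compatible scheme for social choice. In \emph{Agent-Mediated Electronic Commerce}, 2004.
\bibitem{SS} E. Segal-Halevi and B.~R. Sziklai. Monotonicity and competitive equilibrium in cake-cutting. \emph{Economic Theory}, 2019.
\bibitem{Jan} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 2004.
\bibitem{Sav} L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 1971.
\bibitem{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 1991.
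\end{thebibliography}

\appendix
\section{Appendix}
We repeatedly use a standard envelope property \cite{Sav}. Fix the other reports in a truthful mechanism, and write $f_p=M_i(p,\mathbf r_{-i};\cdot)$. The utility $\ip{p}{f_p}=\max_r\ip{p}{f_r}$ is convex and Lipschitz in $p$, and $f_p$ is a subgradient at $p$. Hence
\begin{equation}\label{eq:envelope}
\ip{p'}{f_{p'}}-\ip{p}{f_p}=\int_0^1\ip{p'-p}{f_{p+t(p'-p)}}\,dt .
\end{equation}

\subsection{Proofs from Section 2}
\subsubsection{Proof of Proposition~\ref{prop:necessary}}
(a) Let all forecasters other than $1$ report the uniform distribution. Let $p$ and $p'$ be the product distributions with all marginals $5/8$ and $3/8$ respectively. Let $\nu$ be a difference of two distributions that have equal marginals. For small $\gamma>0$, translating the segment from $p$ to $p'$ by $\gamma\nu$ gives another segment of distributions. Corresponding points have equal marginals, so the right side of \eqref{eq:envelope} is the same on both segments. Subtracting gives $\ip{\nu}{f_p-f_{p'}}=0$.

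Let $H(a)\in[-1,1]$ be the average of $f_p-f_{p'}$ over outcomes with exactly $am$ ones. The uniform distribution on these outcomes has the same marginals as a mixture of the all-ones and all-zeros outcomes. Therefore $H(a)=aH(1)+(1-a)H(0)$, and $H(5/8)-H(3/8)\le1/2$.

On an outcome with $5m/8$ ones, the log-likelihood of $p$ exceeds that of the uniform distribution by at least $m/32$, and the latter exceeds that of $p'$ by at least $m/32$. If $R<m/32$, accuracy gives $H(5/8)\ge1-2\delta$, and symmetrically $H(3/8)\le-(1-2\delta)$. This forces $\delta\ge3/8$, a contradiction.

(b) Restrict attention to beliefs supported on two outcomes, called $1$ and $0$, and identify a belief with its probability of outcome $1$. Write $M_1(p,q;y)$ when forecaster $1$ reports $p$ and all others report $q$. Suppose she believes that the others report $q$ when the outcome is $1$, and report $1/2$ when it is $0$. Under the stronger notion, $r=p$ maximizes $M_1(r,q;1)+o\,M_1(r,\half;0)$, where $o=(1-p)/p$. The maximum is convex in $o$, with a subgradient $M_1(p,\half;0)$ that does not depend on $q$. Consequently, for $p,p'\in(0,1)$, the difference $M_1(p,q;1)-M_1(p',q;1)$ does not depend on $q$.

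Put $\rho=e^{-R-1}$, $p=\rho^2$ and $p'=\rho^4$. By accuracy, the difference is at least $1-2\delta$ when $q=\rho^3$, and at most $\delta$ when $q=\rho$. This contradicts $\delta<1/3$. \qed

\subsection{Proofs from Section~\ref{sec:regret}}
\subsubsection{Proof of Lemma~\ref{lem:market}}
(a) The optimal utilities are positive. First-order optimality for $\sum_j\ln\ip{p_j}{x_j}$ says that $x$ maximizes the linear function
\begin{equation}\label{eq:linear}
x'\mapsto\sum_j\ip{p_j}{x_j'}/u_j
\end{equation}
over allocations. Its maximum is $\sum_y\pi(y)$ and its value at $x$ is $n$. This proves that $\sum_y\pi(y)=n$, and that outcomes with positive price are fully allocated among the forecasters who attain that price. It follows that $\ip{\pi}{x_j}=1$ for each $j$. Summing $p_j(y)\le u_j\pi(y)$ over $y$ gives $u_j\ge1/n$, and $u_j\le1$ is immediate. The same reasoning applies to the market without $i$, whose allocation we denote by $x^{-i}$.

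(b) Suppose that $\rho=\max_{j\ne i}u_j/u_j^{-i}$ exceeds $1$, and let $T$ be the set of maximizers. Let $Y_T$ consist of the outcomes with $\pi(y)>0$ and $x_j(y)>0$ for some $j\in T$. Then $\sum_{y\in Y_T}\pi(y)\ge\sum_{j\in T}\ip{\pi}{x_j}=|T|$. For $y\in Y_T$, some $j\in T$ has $p_j(y)/u_j^{-i}=\rho\pi(y)$, while every $k\notin T\cup\{i\}$ has $p_k(y)/u_k^{-i}<\rho\pi(y)$. So $x^{-i}$ gives all of $Y_T$ to $T$, at prices at least $\rho\pi$. This yields the contradiction
\[
|T|=\sum_{j\in T}\ip{\pi^{-i}}{x_j^{-i}}\ge\rho|T|.
\]
Thus each of the $n-1$ ratios $u_j^{-i}/u_j$ is at least $1$. Evaluating \eqref{eq:linear} at $x^{-i}$ shows that their sum is at most $n$, so each is at most $2$.

(c) The product of these ratios is at least $1$. By the inequality of arithmetic and geometric means, it is at most $(n/(n-1))^{n-1}\le e$.

(d) Let $x'$ be the allocation after $i$ changes her report. The numbers $u_j^{-i}$ are unchanged, so
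\[
\ip{p_i}{z_i'}=\frac{\prod_j\ip{p_j}{x_j'}}{\prod_{j\ne i}u_j^{-i}}\le\frac{\prod_ju_j}{\prod_{j\ne i}u_j^{-i}}=V_i .
\]
\qed

\subsubsection{Proof of Lemma~\ref{lem:agree}}
Fix $y$ and suppress it from the notation. If all $p_j=0$, then nobody buys, so assume that $\pi>0$. Put $v_i=p_i/(6V_i)$ and $L_i=\fl{\max\{v_i,\pi^{-i}\}}$. Lemma~\ref{lem:market}(b,c) gives
\begin{equation}\label{eq:bids}
\frac{p_i}{6u_i}\le v_i\le\frac{p_i}{2u_i},\qquad
\frac12\max_{j\ne i}\frac{p_j}{u_j}\le\pi^{-i}\le\max_{j\ne i}\frac{p_j}{u_j}.
\end{equation}
Since $6V_i\ge6/(en)>\kappa$, forecaster $i$ clears every level $L$ with $0<L\le v_i$.

We claim that $i$ buys if and only if she is the first forecaster to clear $L_i$.
\begin{itemize}
\item Suppose that $y$ is open and $L_i=\fl{\pi^{-i}}$. Then the claim is the purchase rule itself.
\item Suppose that $y$ is open and $L_i>\fl{\pi^{-i}}$. Then $0<L_i\le v_i$, so $i$ clears $L_i$, and in particular she buys. No $j<i$ clears even the lower level.
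\item Suppose that $y$ is blocked. Then $g>\fl{\pi^{-i}}$, and hence $g>\pi^{-i}$. No $j<i$ clears $L_i$ exactly when $L_i\ge g$, which is equivalent to the purchase rule $v_i\ge g$. In that event $0<L_i\le v_i$, so $i$ clears $L_i$.
\end{itemize}

By \eqref{eq:bids}, $\max\{v_i,\pi^{-i}\}\in[\pi/6,\pi]$ for all $i$. The interval $(\pi/6,\pi]$ contains one grid point with probability $(\ln6)/W<2/W$, and otherwise contains none. In the first case the $L_i$ take at most two values, so there are at most two buyers.

In the second case every $L_i$ equals $\fl{\pi}$. A forecaster $j$ who attains the price has $p_j=u_j\pi\ge\pi/n>\kappa\fl{\pi}$, so someone clears this level and there is exactly one buyer $i$. She satisfies $p_i>\kappa\fl{\pi}\ge\kappa e^{-W}\pi\ge\kappa e^{-W}\max_jp_j$, where the last step uses $u_j\le1$. \qed

\subsubsection{Proof of Lemma~\ref{lem:budget}}
For cash, $A_i\le\kappa\sum_y\pi^{-i}(y)\le\kappa n$.

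If $i$ buys a blocked outcome $y$, then $\pi^{-i}(y)<g\le v_i(y)$. By \eqref{eq:bids}, this gives $p_i(y)/u_i>\max_{j\ne i}p_j(y)/u_j$, so $x_i(y)=1$ by Lemma~\ref{lem:market}(a). The expected sum of all grid points that are at most $v$ is $\int_{-\infty}^{(\ln v)/W}e^{tW}dt=v/W$. Therefore
\[
B_i\le\frac6W\sum_{y:\,x_i(y)=1}v_i(y)\le\frac3W\cdot\frac{\ip{p_i}{x_i}}{u_i}=\frac3W .
\]
\qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Feasibility.} By Lemma~\ref{lem:budget}, each of the four terms in the numerator of $M_i$ is nonnegative. By Lemmas~\ref{lem:market}(c) and~\ref{lem:agree}, their sums over $i$ are at most $1+2/W$, $1/W$, $3/W$ and $1/W$. Hence $\sum_iM_i\le1$.

\medskip\noindent\textbf{Truthfulness.} Fix the other reports. Let $p_i$ be the true belief, and let $V_i$ be computed from the truthful report. Mark with primes the quantities that result from an arbitrary report. Lemma~\ref{lem:budget} applies to that report too, so $3/W-B_i'\ge0$. By Lemma~\ref{lem:market}(d), the expectation under $p_i$ of the first three terms in the numerator is at most
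\[
\ip{p_i}{X_i'}+\kappa n-A_i'+\Big(\frac3W-B_i'\Big)V_i
=\kappa n+\frac{3V_i}W+\E_\omega\sum_{y\text{ bought}}\big(p_i(y)-c_\omega(y)\big).
\]
Here $c_\omega(y)=\kappa\fl{\pi^{-i}(y)}$ for open outcomes and $c_\omega(y)=6gV_i$ for blocked ones. These numbers do not depend on her report. The truthful report attains the displayed bound with equality. It also maximizes the right side, because it buys every outcome with positive surplus and none with negative surplus. The fourth term is strictly proper, so the truthful report is the unique optimum.

\medskip\noindent\textbf{Accuracy.} Put $R=W+\ln(Wn^2)$. By Lemma~\ref{lem:agree}, the $R$-good forecasters win with total probability at least $(1-2/W)/(1+7/W)\ge1-9/W=1-\delta$. Since $\ln W\le W/3$ for $W\ge9$, we have $R\le2\ln n+12/\delta$. \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}
For the first bound, let all forecasters hold the same belief, which gives some outcome $y$ probability $\gamma<e^{-R}$. One of them has utility at most $1/n$. By reporting the point mass at $y$, she becomes the only $R$-good forecaster there and obtains at least $\gamma(1-\delta)$. Letting $\gamma\uparrow e^{-R}$ gives $R\ge\ln((1-\delta)n)$.

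The second bound is trivial for $\delta>1/50$. Assume that $\delta\le1/50$, and put $k=\lfloor1/(25\delta)\rfloor$. Choose three outcomes $o_0,o_1,o_2$ and a pool of $2^k$ others. Forecasters $3,\dots,n$ always report the point mass at $o_0$. Relabeling and averaging preserve truthfulness and accuracy. We may therefore assume that $M$ is invariant under permutations of the pool, and under exchanging forecasters $1,2$ together with $o_1,o_2$.

Fix $0\le j<k$ and disjoint subsets $C_1,C_2$ of the pool, each of size $2^j$. For $t\in[0,1]$ and $c=(c_1,c_2)\ge0$ with $c_1+c_2\le1/2$, consider the following profile, in which the mass on each $C_\ell$ is spread uniformly:
\begin{itemize}
\item forecaster $1$ puts mass $(1-t)/2$ on $C_1$, mass $t/2$ on $C_2$, and mass $1/2$ on $o_1$;
\item forecaster $2$ puts mass $c_1$ on $C_1$, mass $c_2$ on $C_2$, and the rest on $o_2$.
\end{itemize}
Let $f_\ell(t,c)$ be the average winning probability of forecaster $1$ on $C_\ell$. Let $U(t,c)$ be twice her utility, minus $1$. Let $D(t,c)$ be the utility of forecaster $2$ at $(t,0)$ minus her utility at $(t,c)$.

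Accuracy implies that if exactly one of the two gives positive probability to an outcome, then she wins there with probability at least $1-\delta$. If at least one of them does, then their winning probabilities sum to a number in $[1-\delta,1]$. Together with \eqref{eq:envelope}, this gives three facts.
\begin{enumerate}
\item[(F1)] $U$ is convex and Lipschitz in $t$, with subgradient $f_2-f_1$. Also,
\[(1-t)f_1+tf_2-\delta\le U\le(1-t)f_1+tf_2.\]
\item[(F2)] $D$ is concave and Lipschitz in $c$, and $D(t,0)=0$. It has a supergradient whose $\ell$th coordinate is forecaster $2$'s winning probability at $o_2$ minus her average winning probability on $C_\ell$. When $c_\ell>0$, this coordinate is within $\delta$ of $f_\ell$.
\item[(F3)] When $t=0$ and $c_2>0$, the second coordinate of that supergradient lies in $[-\delta,\delta]$.
\end{enumerate}
By symmetry, $f_2(t,(c_1,c_2))=f_1(1-t,(c_2,c_1))$ and $D(t,(c_1,c_2))=D(1-t,(c_2,c_1))$.

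Write $\Phi_j(s)$ for the value of $D$ when the two forecasters put masses $1/2$ and $s$ uniformly on a single pool set of size $2^j$. This is defined for $0\le j\le k$ and does not depend on the set. In our profile,
\[
\Phi_j(s)=D(0,(s,0)),\qquad\Phi_{j+1}(s)=D(\half,(s/2,s/2)).
\]

\noindent\textbf{Claim 1:} For $0<\sigma\le1/2$,
\begin{align}
D(\half,(0,\sigma))&\ge\Phi_j(\sigma)-5\delta\sigma,\label{eq:axis1}\\
\int_0^{1/2}\big[D(t,(0,\sigma))-D(t,(\sigma,0))\big]\,dt&\ge-4\delta\sigma.\label{eq:axis2}
\end{align}
\begin{proof}
Fix $c=(c_1,0)$ with $c_1>0$, and suppress it. For $t>0$ we have $f_2(t)\ge1-\delta$. By (F1), for small $t>0$,
\[
U(\half)\ge U(t)+(\half-t)\big(f_2(t)-f_1(t)\big),\qquad(1-t)f_1(t)\le U(t)+\delta.
\]
Letting $t\downarrow0$ gives $2U(\half)\ge1+U(0)-2\delta$. Using (F1) again, along with $U(1)\le1$, we obtain
\[
f_1(\half)\ge2U(\half)-1\ge f_1(0)-3\delta
\]
and
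\[
\int_{1/2}^1f_1-\int_0^{1/2}f_1=\int_{1/2}^1f_2-\int_0^{1/2}f_2+2U(\half)-U(0)-U(1)\ge-3\delta .
\]
Integrate both inequalities over $c_1\in(0,\sigma]$. By (F2), $\int_0^\sigma f_1(t,(c_1,0))\,dc_1$ is within $\delta\sigma$ of $D(t,(\sigma,0))$. The symmetry of $D$ now gives \eqref{eq:axis1} and \eqref{eq:axis2}.
\end{proof}

\noindent\textbf{Claim 2:} For $0<s\le1/2$, we have $s\,\Phi_{j+1}(s)\ge2\int_0^s\Phi_j(\sigma)\,d\sigma-8\delta s^2$.
\begin{proof}
Fix $\sigma\in(0,s]$ and put $c^\lambda=(\sigma-\lambda,\lambda)$. The quantity $f_2-f_1$ is the slope of $U$ in $t$. For $0<\lambda<\sigma$, it is also within $2\delta$ of the slope of $D(t,c^\lambda)$ in $\lambda$. Exchanging the order of integration and applying \eqref{eq:axis2},
\[
\int_0^\sigma\big[U(\half,c^\lambda)-U(0,c^\lambda)\big]d\lambda=\int_0^{1/2}\!\!\int_0^\sigma(f_2-f_1)(t,c^\lambda)\,d\lambda\,dt\ge-5\delta\sigma .
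\]
By (F1), $U(\half,c)\le\half(f_1+f_2)(\half,c)$ and $U(0,c)\ge f_1(0,c)-\delta$. Integrate over $\sigma$, so that $c^\lambda$ sweeps out the triangle $T=\{c\ge0:c_1+c_2\le s\}$ with unit Jacobian. By symmetry, $f_1(\half,\cdot)$ and $f_2(\half,\cdot)$ have the same integral over $T$. Hence
\[
\int_Tf_1(\half,c)\,dc\ge\int_Tf_1(0,c)\,dc-3\delta s^2 .
\]
Now integrate each side in $c_1$ using (F2). Since $T$ has area $s^2/2$,
\begin{multline*}
\int_0^s\big[D(\half,(s-\lambda,\lambda))-D(\half,(0,\lambda))\big]d\lambda\\
\ge\int_0^s\big[D(0,(s-\lambda,\lambda))-D(0,(0,\lambda))\big]d\lambda-4\delta s^2 .
\end{multline*}
Concavity and symmetry give $D(\half,(s-\lambda,\lambda))\le\Phi_{j+1}(s)$. With \eqref{eq:axis1}, the left integrand is therefore at most $\Phi_{j+1}(s)-\Phi_j(\lambda)+5\delta\lambda$. By (F3), the right integrand is at least $\Phi_j(s-\lambda)-2\delta\lambda$. The errors total $(4+\frac52+1)\delta s^2\le8\delta s^2$.
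\end{proof}

Put $G_j(s)=\Phi_j(s)/s$, and let $\xi,\xi_1,\dots,\xi_k$ be independent with density $2\xi$ on $(0,1]$. Claim 2 says that $G_{j+1}(s)\ge\E\,G_j(s\xi)-8\delta$. Iterating,
\[
G_k(\half)\ge\E\,G_0(\xi_1\cdots\xi_k/2)-8k\delta .
\]
By (F2), $G_0\ge-\delta$ everywhere. If $s<e^{-R}/2$, then forecaster $1$ is the only $R$-good forecaster on the contested outcome, for this and every smaller value of $s$, and (F2) gives $G_0(s)\ge1-2\delta$. Since $\E\,\xi=2/3$, Markov's inequality yields
\[
G_k(\half)\ge1-e^R(2/3)^k-2\delta-8k\delta .
\]
When both forecasters put mass $1/2$ on the whole pool, symmetry gives forecaster $2$ a winning probability of at least $(1-\delta)/2$ there. Her utility is then at least $\frac34(1-\delta)$. It is at most $1$ when $s=0$, so $G_k(\half)\le\half+\frac32\delta$. Combining the two bounds,
\[
e^R(2/3)^k\ge\half-\tfrac72\delta-8k\delta\ge0.11 .
\]
Thus $R\ge k\ln\frac32+\ln0.11\ge\frac1{62\delta}-3$. \qed

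\subsection{Proofs from Section~\ref{sec:events}}
\subsubsection{Proof of Corollary~\ref{cor:events}}
With probability at least $1-\delta$ there is an $R$-good winner. It remains to bound the error of all $R$-good forecasters on an event of probability $1-\delta$.

(a) We use the standard square-root likelihood argument \cite{BC}. For $a,a'\in[0,1]$,
\[
\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le\sqrt{1-(a-a')^2}\le e^{-(a-a')^2/2}.
\]
Conditioning successively on the events therefore gives, for each $i$,
\[
\E_{y\sim\theta}\Big[\sqrt{p_i(y)/\theta(y)}\;e^{\frac12\sum_t(p_{it}-\theta_t)^2}\Big]\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $i$ satisfies $\sum_t(p_{it}-\theta_t)^2\le\ln(\theta(y)/p_i(y))+2\ln(n/\delta)$. For an $R$-good forecaster, the first term on the right is at most $R$.

(b) Each event's log loss lies in $[0,\ln(1/\eta)]$. Its conditional mean is $\mathrm{kl}(\theta_t,p_{jt})$ plus a term common to all $j$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$ every total log loss is within $\ln(1/\eta)\sqrt{m\ln(2n/\delta)/2}$ of the sum of its conditional means. Applying this to the winner and to the minimizing $j$ gives the bound. \qed

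\subsubsection{Proof of Theorem~\ref{thm:quad}}
Put $h=\epsilon/4$, $\tau=\delta/20$, $\beta=\tau/n$, and $S(r,y)=1-\|r-y\|^2/m$ for $r\in[0,1]^m$. Let $p$ be $b$-concentrated with mean $\mu$, and write $\rho=\|r-\mu\|^2/m$. Then
\[
S(r,y)-S(\mu,y)=\tfrac2m\ip{r-\mu}{y-\mu}-\rho,\qquad|S(r,y)-S(\mu,y)|\le2\sqrt\rho .
\]
For $\rho>0$ and $a\ge0$, a Chernoff bound gives
\begin{equation}\label{eq:tail}
\Pr_{y\sim p}\big[S(r,y)-S(\mu,y)\ge a\big]\le e^{-m(a+\rho)^2/(4b\rho)}\le\min\big\{e^{-ma/b},\,e^{-m\rho/(4b)}\big\}.
\end{equation}

\noindent\textbf{The mechanism.} In this proof the grid is $\{(k+\omega)h:k\in\mathbb Z\}$, and $\fl{\cdot}$ rounds down to it. At outcome $y$, put $s_j=S(\mu_j,y)$ and $s^{-i}=\max_{j\ne i}s_j$. Say that $j$ clears level $L$ if $s_j>L-h$. The outcome is open to $i$ if no $j<i$ clears $\fl{s^{-i}}$. Otherwise it is blocked, and $g$ is the smallest grid point that no $j<i$ clears. As before, $g>s^{-i}$.

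Using the reported distribution $p_i$ for $y$, choose $r_i$ and $r_i'$ in $[0,1]^m$ to maximize, respectively,
\begin{align*}
&\Pr_{y,\omega}\big[y\text{ is open and }S(r,y)\ge\fl{s^{-i}}-h\big]+\beta\,\E_yS(r,y),\\
&\Pr_{y,\omega}\big[y\text{ is blocked and }S(r,y)\ge g\big]+\beta\,\E_yS(r,y).
\end{align*}
Both objectives are continuous in $r$ because of the averaging over $\omega$, so maximizers exist, and we take the lexicographically least. Forecaster $i$ buys $y$ if the first event holds for $r_i$ or the second holds for $r_i'$. Let $X_i(y)$ be the probability of this over $\omega$, and define
\[
M_i(\mathbf p;y)=\frac{X_i(y)+\beta\big(S(r_i,y)+S(r_i',y)+Q(p_i,y)\big)}{1+11\tau}.
\]
Her report affects $M_i$ only through $r_i$, $r_i'$ and the term $Q$. A truthful report chooses $r_i$ and $r_i'$ optimally for her belief and uniquely maximizes the expectation of $Q$. So the mechanism is strictly truthful, once we show that it is feasible.

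\medskip\noindent\textbf{The manipulations are small.} Put $\rho=\|r_i-\mu_i\|^2/m$ and $\rho'=\|r_i'-\mu_i\|^2/m$, and compare each maximizer with $\mu_i$. The vector $r_i'$ can buy an outcome that $\mu_i$ does not buy only when it scores higher, so \eqref{eq:tail} gives $\beta\rho'\le e^{-m\rho'/(4b)}$. The vector $\mu_i$ fails to buy an open outcome only when some $s_j$ exceeds $s_i+h$, so \eqref{eq:tail} gives $\beta\rho\le ne^{-mh/b}$. For $C$ large enough, these imply $\rho'\le(\tau h)^2$ and $\rho\le(\tau h/n)^2$. Hence, on every outcome,
\[
|S(r_i,y)-s_i|\le2\tau h/n,\qquad|S(r_i',y)-s_i|\le2\tau h .
\]

\noindent\textbf{Feasibility.} Fix $y$ and put $s^*=\max_js_j$. First suppose that $r_i=r_i'=\mu_i$ for all $i$. The three cases in the proof of Lemma~\ref{lem:agree}, with $s_i$ and $s^{-i}$ in place of $v_i$ and $\pi^{-i}$, show that for almost every $\omega$ the only buyer is the first forecaster to clear $\fl{s^*}$. Her score exceeds $s^*-2h$.

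Now restore $r_i$ and $r_i'$. An open decision of forecaster $i$ changes only if $s_i$ is within $2\tau h/n$ of a grid point, which has probability $4\tau/n$. A blocked decision changes only if $|s_i-g|\le2\tau h$. Since $g>s^{-i}$, this requires $|s^*-g|\le2\tau h$. A grid point this close to $s^*$ exists with probability $4\tau$ and is unique. At most one blocked decision then changes, because a forecaster with $|s_i-g|\le2\tau h$ clears $g$, so no later forecaster is assigned the same $g$. The expected number of changed decisions is therefore at most $8\tau$. It follows that $\sum_iX_i(y)\le1+8\tau$ and $\sum_iM_i\le1$.

\medskip\noindent\textbf{Accuracy.} By the same count, a forecaster with $s_i>s^*-2h$ wins with probability at least $(1-8\tau)/(1+11\tau)\ge1-19\tau$. Under $\theta$, the mean of $s_j$ is forecaster $j$'s accuracy minus a constant common to all $j$. Moreover, $s_j-\E s_j=\ip{2\mu_j-\mathbf 1}{y-\mu_\theta}/m$, where $\mathbf 1$ is the all-ones vector. By concentration, every $s_j$ is within $h$ of its mean except with probability $2ne^{-mh^2/b}\le\tau$. So with probability at least $1-20\tau=1-\delta$, there is a winner whose accuracy is within $4h=\epsilon$ of the best. \qed

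\end{document}
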